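# Rereading Does Not Help: Memory Lower Bounds for Multi-Pass RNNs and Tree Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a recurrent model make up for a small state by reading its input again? We study this question for the Compositional Reasoning Questions (CRQs) of Yehudai, Amsel and Bruna. A CRQ with $d$-dimensional labels on a tree of memory rank $r$ can be solved in one pass with $O(dr)$ bits. We prove that $\Omega(dr)$ bits remain necessary with $2^{\Omega(\sqrt r)}$ passes, provided $d\le 2^{O(\sqrt r)}$. This holds for every binary tree and every input order, for forward and backward passes, and for randomized models with arbitrary transitions. The usual communication argument gives nothing beyond $dr$ passes.

As a consequence, the Tree Evaluation Problem on inputs of length $N$ needs $\Omega(\log^2N)$ space in the streaming model, even with $2^{\Omega(\sqrt{\log N})}$ passes. With random access, $O(\log N\log\log N)$ space suffices. Our main tool converts a function that is hard for $p$ simultaneous passes into one that is hard for $\lfloor 3p/2\rfloor$, with no loss in memory.

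## 1 Introduction

A recurrent neural network (RNN) must fit everything it will need later into its hidden state. Yehudai, Amsel and Bruna [1] quantified this cost for reasoning on trees. A depth-first evaluation keeps a stack of partial answers, and the smallest possible stack height is the *memory rank* of the tree. They showed that an RNN that reads the input once needs a state that grows with this rank.

Reading once is a restriction that is easy to remove. One can repeat the prompt, scan it in both directions, run many recurrent heads side by side, or alternate between thinking and reading. Repetition is known to reduce the memory needed for recall [2]. For trees there is a further reason to expect savings. Cook and Mertz [3] showed that an algorithm that revisits its input can do without the stack, contrary to a long-standing conjecture [4]. So is memory rank a cost of recurrent reasoning, or only a cost of reading once?

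The standard method cannot decide this. A model with $P$ passes and $S$ bits of state sends at most $2PS$ bits across any cut of the input. In a good input order, $O(dr)$ bits across a cut suffice to solve the CRQ. The method can therefore prove at most $S=\Omega(dr/P)$. For a balanced tree with logarithmic dimension, it leaves open that a constant state suffices with polylogarithmically many passes.

We show that even far more passes save at most a constant factor (Table 1).

**Table 1:** Bits of state for CRQs on a balanced binary tree with $n$ nodes, for $8\le d\le\operatorname{polylog}n$.

| Passes | Upper bound | Earlier lower bound or method | This paper |
|---|---|---|---|
| $1$ | $O(d\log n)$ | $\Omega(\log n)$ [1] | $\Omega(d\log n)$ |
| $P\le 2^{c\sqrt{\log n}}$ | $O(d\log n)$ | at best $\Omega(d\log n/P)$ | $\Omega(d\log n)$ |
| $n$ | $O(d+\log^2n)$ | – | – |

Our contributions are the following.

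1. In Section 4 we prove that $\Theta(dr)$ bits are needed on every tree of memory rank $r$, even with many passes and the best input order (Theorem 4.1).
2. We deduce that depth-first evaluation has optimal space for the Tree Evaluation Problem among streaming algorithms with up to $2^{c\sqrt{\log N}}$ passes (Corollary 4.2).
3. In Section 5 we give the tool behind these results. It increases the number of passes that a lower bound withstands, while keeping the memory bound fixed (Lemma 5.2).

All results are unconditional.

## 2 Related Work

**Memory of RNNs.** Yehudai et al. [1] introduced CRQs, gave the stack construction, and proved a one-pass lower bound of $\Omega(r)$ bits. Memory lower bounds are also known for copying and retrieval [5, 6], and for multi-layer state-space models [7]. These results bound the information that crosses cuts of the input. Our theorem applies when that information is far smaller than what the passes can carry in total.

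**Tree evaluation.** Cook, McKenzie, Wehr, Braverman and Santhanam [4] conjectured that evaluating a tree of height $h$ over $k$ values needs $\Omega(h\log k)$ space. Cook and Mertz [3] refuted this. The closest result to ours is a recent preprint [8], which proves the $\Omega(h\log k)$ bound for branching programs that query each leaf a constant number of times on average. That model allows arbitrary access to the input. Ours allows only sweeps, but permits $2^{\Omega(\sqrt h)}$ readings of every node. Neither result implies the other.

**Multi-pass streaming.** Lower bounds for very many passes typically control the product of space and passes; see the discussion in [9]. Sipser [10] proved a bound for sweeping finite automata that does not depend on the number of sweeps. His argument needs transitions that do not depend on the position, and inputs longer than the number of states. We assume neither. Assadi and N [11] proved an XOR lemma for streaming, which reduces the advantage of an algorithm with a given number of passes. Our Lemma 5.1 is its one-pass case.

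**Borrowed tools.** The two-copy step in Lemma 5.2 is modeled on the Cauchy–Schwarz bounds for inner product [12, 13]. The three-subtree argument in Lemma B.4 comes from the study of vertex separation in trees [14]. We use the communication lower bound for set disjointness [15, 16] as a black box.

## 3 Problem Formulation and Preliminaries

**Notation.** Logarithms are in base 2. Every inner node of a tree has two children. A *subtree* is a node together with all its descendants. The nodes are listed in some fixed order, and we identify a node with its position in the list. The *span* of a set of nodes is the smallest interval of positions that contains it.

### 3.1 Compositional Reasoning Questions

We follow [1]. Let $\Gamma=\{0,\pm1,\dots,\pm9\}$. A CRQ on a tree $T$ gives each node $v$ a label $\mathbf x_v\in\Gamma^d$. The *answer* of a leaf is its label. The answer of an inner node $v$ is whichever of its children's answers has the larger inner product with $\mathbf x_v$. The answer of the CRQ is that of the root.

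The *memory rank* of a leaf is $0$. If the children of a node have ranks $r_1\ge r_2$, then the node has rank $\max(r_1,r_2+1)$. We write $\mathbf{mr}(T)$ for the rank of the root. This is also known as the Strahler number.

Our lower bound needs only restricted instances. Write $d=m+7$ with $m\ge1$. The first six standard basis vectors are called *symbols* and are denoted $\mathbf f,\mathbf t,\mathbf s_0,\dots,\mathbf s_3$. For $y\in\{0,1\}^m$, the *data vector* $\mathbf D(y)$ is $(0,0,0,0,0,0,1,y)$. A CRQ is *simple* if every leaf holds a symbol or a data vector, and ties occur only between identical vectors.

### 3.2 Multi-pass RNNs

Fix a state size of $S\ge1$ bits.

**Definition 3.1.** A *reader* on a set of positions has a direction (forward or backward), an initial state in $\{0,1\}^S$, and an arbitrary map $\{0,1\}^S\times\Gamma^d\to\{0,1\}^S$ for each position. It visits the positions in its direction, applies these maps, and returns its final state.

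**Definition 3.2.** A *$P$-pass RNN* runs $P$ readers on the input, one after another, and outputs a bit. The choice of each reader, and the output, may depend arbitrarily on random coins and on all earlier final states. The RNN *solves CRQs on $T$* if, for every simple CRQ on $T$, it decides with probability at least $2/3$ whether the answer is $\mathbf f$.

This model includes repeated prompts, $P$ independent recurrent heads with an arbitrary readout, and unlimited chain of thought between passes. The weights may change at every position. The model may not write on the input.

### 3.3 Hidden bits

A *forward $p$-test* is a $[-1,1]$-valued function of the final states of $p$ fixed forward readers. Backward tests are defined in the same way.

Tests have two closure properties. First, the product of a $p$-test and a $q$-test with the same direction is a $(p+q)$-test. Second, fixing some labels turns a $p$-test into a $p$-test on the remaining positions, because the fixed steps can be absorbed into the initial states and the maps.

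**Definition 3.3.** A *source* is a random labeling $X$ of a set of positions, together with a uniformly distributed bit $z$ that is a function of $X$. It is *forward $(p,\epsilon)$-hidden* if
$$\big|\mathbb E[(-1)^z\varphi(X)]\big|\le\epsilon$$
for every forward $p$-test $\varphi$. Backward hiding is defined in the same way.

## 4 Memory Rank Is Necessary Even with Many Passes

### 4.1 The lower bound

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $T$ be a tree with $r=\mathbf{mr}(T)\ge1$, with its nodes listed in any order. Let $d\ge8$ and $P\ge1$ satisfy
$$\log(2P)\cdot\log(2Pdr)\le c\,r .$$
Then every $P$-pass RNN that solves CRQs of dimension $d$ on $T$ has a state of $S\ge c\,d\,r$ bits.

The proof is in Appendix B. The memory bound is tight up to the constant: in the memory-rank order of [1], one pass with a stack of $r+1$ vectors solves the CRQ.

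For a balanced tree, $r=\Theta(\log n)$. The theorem then covers all $P,d\le2^{c'\sqrt{\log n}}$ for a constant $c'>0$. In particular, it covers every polylogarithmic number of passes.

### 4.2 Tree evaluation

In the Tree Evaluation Problem, the leaves of a complete binary tree of height $h$ hold values in $\{1,\dots,k\}$. Each inner node holds the table of a binary operation on these values, and the goal is the value at the root. In the streaming version, the records of the nodes are listed in some fixed order.

**Corollary 4.2.** There is a constant $c'>0$ such that, for $k\ge8$ and $\log(2P)\log(2Ph\log k)\le c'h$, every randomized $P$-pass algorithm for tree evaluation with error at most $1/3$ uses $\Omega(h\log k)$ bits of memory, in every order.

*Proof.* Let $m=\lfloor\log(k-6)\rfloor$, and identify the symbols and data vectors with distinct values in $\{1,\dots,k\}$. The label of an inner node determines a table, which a reader can feed to the algorithm when it sees that label. Apply Theorem 4.1 with $r=h$ and $d=m+7=\Theta(\log k)$. ∎

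For $k=2^h$ the input has length $N=2^{\Theta(h)}$, and the bound is $\Omega(\log^2N)$. The Cook–Mertz algorithm uses $O(\log N\log\log N)$ space [3]. Any streaming algorithm with $o(\log^2N)$ space must therefore make $2^{\Omega(\sqrt{\log N})}$ passes.

### 4.3 What does reduce the state

Some limit on the number of passes is necessary. With $n$ passes, $O(d+r\log n)$ bits suffice, even if nothing but the state survives a pass. Every answer is the label of a leaf, so the stack can hold positions in place of vectors. Each comparison then takes one pass, which collects the three vectors involved.

The ban on writing is also necessary. Suppose that a pass may overwrite labels, as a layer of a stacked RNN does. On a complete tree in post-order, pass $j$ can replace each label at height $j$ by its answer, using $O(d)$ bits. So $O(\log n)$ passes that write achieve a saving that takes $2^{\Omega(\sqrt{\log n})}$ passes that only read.

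## 5 Hiding a Bit from More Readers

The two lemmas in this section do not refer to trees. Their proofs are in Appendix A. The first reduces the advantage of a fixed number of readers.

**Lemma 5.1.** Let $X_1,\dots,X_K$ be independent forward $(p,\epsilon)$-hidden sources with disjoint spans and bits $z_1,\dots,z_K$. Then every forward $p$-test $\varphi$ satisfies
$$\big|\mathbb E[(-1)^{z_1+\dots+z_K}\varphi]\big|\le\epsilon^K .$$

The second increases the number of readers.

**Lemma 5.2.** Let $X_1,Y_1,\dots,X_K,Y_K$ be independent sources whose spans are disjoint and appear in this order. Let $a_i$ and $b_i$ be the bits of $X_i$ and $Y_i$. Suppose that every $X_i$ is forward $(p,\epsilon)$-hidden, and that every $Y_i$ is $(2q,\epsilon)$-hidden in one common direction. Then for every forward $p$-test $\varphi$, and every $q$-test $\gamma$ in that common direction,
$$\Big|\mathbb E\big[(-1)^{\sum_i a_ib_i}\,\varphi\,\gamma\big]\Big|\le\sqrt{2^{-K}+5\epsilon}.$$

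We explain the idea for forward readers. The first group of readers cannot see the bits $a_i$. The second group may see them, but its final state is too short to retain them all. So there are two inputs that differ in some $a_i$, agree afterwards, and lead both groups to the same final states. Now change $b_i$ in both inputs, in a way that neither run of the second group notices. The two inputs remain indistinguishable from each other, but the inner product changes in exactly one of them.

The second group is charged twice, once for each run. The first group is charged only once, because it finishes $X_i$ before it reaches $Y_i$. This asymmetry is the gain. Sources hidden from $p$ readers yield a bit hidden from $p+\lfloor p/2\rfloor$ readers, each with the same $S$ bits.

Theorem 4.1 follows by iteration. A subtree of height $O(S/d+1)$ hides a bit from two readers. Each application of the two lemmas uses $O(\log(2Pdr))$ further levels, and $O(\log 2P)$ applications defeat all $P$ passes. The memory and the number of passes thus contribute *additively* to the height of the hard tree.

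## 6 Discussion and Future Work

Yehudai et al. [1] identified memory rank as the cost of compositional reasoning for an RNN. Our results show that this cost survives repeated prompts, reverse scans, parallel heads, randomness, and thinking between passes. At least one pass must be given room for a constant fraction of the whole stack.

We do not determine the number of passes at which savings begin. For balanced trees and, say, $d=\log^2n$, it lies between $2^{\Omega(\sqrt{\log n})}$ and $n$. The square root arises because each of the $O(\log 2P)$ rounds needs an inner product longer than the combined state of the readers. We also do not treat passes that use unrelated orders. Finally, Lemma 5.2 applies to any streaming problem, and it may give bounds for many passes on other problems with nested structure.

## References

[1] G. Yehudai, N. Amsel, J. Bruna. Compositional reasoning with transformers, RNNs, and chain of thought. NeurIPS 2025. arXiv:2503.01544.

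[2] S. Arora et al. Just read twice: closing the recall gap for recurrent language models. 2024.

[3] J. Cook, I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. STOC 2024.

[4] S. Cook, P. McKenzie, D. Wehr, M. Braverman, R. Santhanam. Pebbles and branching programs for tree evaluation. ACM Transactions on Computation Theory, 2012.

[5] S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: transformers are better than state space models at copying. ICML 2024.

[6] K. Wen, X. Dang, K. Lyu. RNNs are not transformers (yet): the key bottleneck on in-context retrieval. arXiv:2402.18510.

[7] N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.

[8] A superpolynomial lower bound for read-$r$ branching programs solving tree evaluation. arXiv:2612.50671.

[9] S. Assadi, Y. Chen, S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. STOC 2019.

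[10] M. Sipser. Lower bounds on the size of sweeping automata. Journal of Computer and System Sciences, 1980.

[11] S. Assadi, Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. STOC 2021.

[12] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM Journal on Computing, 1988.

[13] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. Journal of Computer and System Sciences, 1992.

[14] J. Ellis, I. H. Sudborough, J. Turner. The vertex separation and search number of a graph. Information and Computation, 1994.

[15] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM Journal on Discrete Mathematics, 1992.

[16] A. Razborov. On the distributional complexity of disjointness. Theoretical Computer Science, 1992.

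## Appendix A. Proofs from Section 5

### A.1 Proof of Lemma 5.1

Number the sources from left to right. For joint states $\sigma,\sigma'$ of the $p$ readers, let
$$w_i(\sigma,\sigma')=\mathbb E\big[(-1)^{z_i}\,\mathbf 1[X_i\text{ takes }\sigma\text{ to }\sigma']\big].$$
Consider the test that starts in $\sigma$ and outputs the sign of $w_i(\sigma,\sigma')$ when it ends in $\sigma'$. Applying the hiding assumption to it gives $\sum_{\sigma'}|w_i(\sigma,\sigma')|\le\epsilon$ for every $\sigma$.

Let $\sigma_0$ be the initial joint state. By independence, the expectation in the lemma equals
$$\sum_{\sigma_1,\dots,\sigma_K}\varphi(\sigma_K)\prod_{i=1}^K w_i(\sigma_{i-1},\sigma_i).$$
Take absolute values, and sum over $\sigma_K,\dots,\sigma_1$ in this order. ∎

### A.2 Proof of Lemma 5.2

Let $f=(-1)^{\sum_ja_jb_j}\gamma$, so $|f|\le1$. Let $\sigma_i$ be the joint state of the readers of $\varphi$ just after $X_i$. Define
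$$U_i=(X_1,Y_1,\dots,Y_{i-1},X_i),\qquad Z_i=(X_{i+1},Y_{i+1},\dots,X_K,Y_K),\qquad R_i=(\sigma_i,Y_i,Z_i).$$
Let $R_0$ be the entire input. Each $R_i$ is a function of $R_{i-1}$, and $\varphi$ is a function of $R_K$. With $f_i=\mathbb E[f\mid R_i]$, we get
$$|\mathbb E[\varphi f]|=|\mathbb E[\varphi f_K]|\le\sqrt{\mathbb E f_K^2}.$$
Since $\mathbb Ef_0^2\le1$, it is enough to prove
$$\mathbb Ef_i^2\le\tfrac12\,\mathbb Ef_{i-1}^2+\tfrac52\,\epsilon. \tag{1}$$

Fix $i$. For $\alpha\in\{0,1\}$, put
$$g_\alpha=\mathbb E\big[f\,\mathbf 1[a_i=\alpha]\mid R_i\big],\qquad \pi_\alpha=\Pr[a_i=\alpha\mid R_i].$$
Then $f_i=g_0+g_1$. We bound the squares and the cross term separately.

**The squares.** The variables $U_i,Y_i,Z_i$ are independent, and $\sigma_i$ is a function of $U_i$. Hence $\pi_\alpha$ depends only on $\sigma_i$. After we fix the input before $X_i$, the function $\operatorname{sign}(\pi_0-\pi_1)$ is a forward $p$-test on $X_i$. Therefore
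$$\mathbb E|\pi_0-\pi_1|=\mathbb E\big[(-1)^{a_i}\operatorname{sign}(\pi_0-\pi_1)\big]\le\epsilon .$$
Since $a_i$ is a function of $R_{i-1}$, we may replace $f$ by $f_{i-1}$ in the definition of $g_\alpha$. Cauchy–Schwarz then gives
$$g_\alpha^2\le\pi_\alpha\,\mathbb E\big[f_{i-1}^2\,\mathbf 1[a_i=\alpha]\mid R_i\big].$$
Using $\pi_\alpha\le\frac12+\frac12|\pi_0-\pi_1|$ and $|f_{i-1}|\le1$, we obtain
$$\mathbb E[g_0^2+g_1^2]\le\tfrac12\,\mathbb Ef_{i-1}^2+\tfrac12\,\epsilon. \tag{2}$$

**The cross term.** Draw $U$ and $U'$ as copies of $U_i$ that share the value of $\sigma_i$ and are independent given that value. The pair $(U,U')$ is independent of $(Y_i,Z_i)$, and
$$\mathbb E[g_0g_1]=\mathbb E\Big[\mathbf 1[a_i(U)=0,\ a_i(U')=1]\;f(U,Y_i,Z_i)\,f(U',Y_i,Z_i)\Big].$$
Fix $U,U',Z_i$ with $a_i(U)=0$ and $a_i(U')=1$. Up to a sign that does not depend on $Y_i$, the product of the two values of $f$ is
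$$(-1)^{b_i}\,\gamma(U,Y_i,Z_i)\,\gamma(U',Y_i,Z_i).$$
The last two factors form a $2q$-test on $Y_i$. Hence $|\mathbb E[g_0g_1]|\le\epsilon$. Together with (2), this proves (1). ∎

## Appendix B. Proof of Theorem 4.1

We use the following result.

**Claim B.1 (set disjointness [15, 16]).** There is a constant $\kappa>0$ with the following property. Alice and Bob hold subsets of an $M$-element set, which are promised to share at most one element. Every public-coin protocol that decides whether the sets intersect, with error at most $1/3$, communicates at least $\kappa M$ bits.

Suppose that a $P$-pass RNN solves CRQs on $T$ with $S<cdr$, where $c\le\min(1,\kappa/16)$. We derive a contradiction when $c$ is small enough. All constants in $O(\cdot)$ are absolute and do not depend on $c$.

### B.1 Labels

A *ranking* is a label that gives distinct scores in $\{1,\dots,7\}$ to the six symbols and to the class $\mathbf D$ of data vectors. Its last $m$ coordinates are zero. In the rankings below, unlisted classes are placed above the listed ones.

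- **OR.** The ranking $\mathbf f<\mathbf D<\mathbf t$ computes OR on $\{\mathbf f,\mathbf t\}$. If one child answers $\mathbf f$, it passes on the answer of the other.
- **AND.** The ranking $\mathbf t<\mathbf f$ computes AND on $\{\mathbf f,\mathbf t\}$.
- **Rewrite $\mathbf u\to\mathbf v$.** Fill all leaves below one child with the symbol $\mathbf v$, and use the ranking $\mathbf u<\mathbf v$. This passes on the other child's answer, with $\mathbf u$ replaced by $\mathbf v$.
- **Conditional rewrite $\mathbf s_i\to\mathbf s_j$.** Use the ranking $\mathbf f<\mathbf s_i<\mathbf s_j$. Suppose the main child answers one of $\mathbf s_0,\dots,\mathbf s_3$. The rewrite is performed if the other child answers $\mathbf s_j$, and skipped if it answers $\mathbf f$.
- **Filter for $y'\in\{0,1\}^m$.** Use the label $(1,2,0,0,0,0,0,2y')$, and let one child answer $\mathbf f$. The answers $\mathbf f$ and $\mathbf t$ of the other child are passed on. The answer $\mathbf D(y)$ is passed on if $\langle y,y'\rangle\ge1$, and is otherwise replaced by $\mathbf f$.

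Unless stated otherwise, leaves hold $\mathbf f$ and inner nodes hold OR. With these defaults, a construction in a subtree can be used at any ancestor of that subtree. No construction below compares two different data vectors, so all our CRQs are simple.

A node of rank $j\ge1$ has a descendant, possibly itself, whose two children both have rank $j-1$. So $T$ contains a subdivision of the complete binary tree of height $r$ whose leaves are leaves of $T$. Fix default labels on all nodes other than its branching nodes and leaves. We may now assume that **$T$ is the complete binary tree of height $r$**.

### B.2 Finding subtrees with disjoint spans

Let $\omega=2Pr$.

**Lemma B.2.** Among any pairwise disjoint subtrees, at most $\omega$ have spans that contain a given position $t$.

*Proof.* Suppose there are $J+1$ such subtrees. At least $J$ of them have nodes on both sides of the cut just after $t$. Each of these contains a leaf and an ancestor of that leaf on opposite sides. Otherwise all its nodes would be on the side of its root.

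Split a disjointness instance on $Jm$ elements into $J$ blocks. Alice controls the positions up to $t$, and Bob controls the rest. In subtree $j$, the owner of the chosen leaf writes the data vector of their $j$th block. The owner of the chosen ancestor writes the filter for their $j$th block.

At most one data vector survives its filter. The root answers $\mathbf f$ exactly when the sets are disjoint. The players can simulate the RNN with $2PS$ bits, so $\kappa Jm\le2PS$. Since $d\le8m$, this gives $J\le16cPr/\kappa\le Pr$. ∎

**Lemma B.3.** Given $J$ disjoint subtrees of height at least $h+\lceil\log(J\omega)\rceil$, one can choose a subtree of height $h$ inside each so that the chosen spans are pairwise disjoint.

*Proof.* Each given subtree contains at least $J\omega$ subtrees of height $h$. By Lemma B.2, their spans cover each position at most $\omega$ times. Such a family of intervals splits into $\omega$ families of disjoint intervals. Hence each given subtree offers $J$ candidates with disjoint spans.

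Among all candidates, choose one whose span ends first. Remove the other candidates of its owner, and all candidates whose spans meet the chosen span. Every other owner loses at most one candidate, since each lost span contains the chosen right endpoint. Repeat. ∎

### B.3 Hiding a bit from two readers

A *gadget* on a subtree is a source that labels the subtree as a simple CRQ, with answer $\mathbf f$ if $z=0$ and $\mathbf t$ if $z=1$.

**Lemma B.4.** For some $h_0=O(S/d+1)$, every subtree of height $h_0$ carries a forward $(2,1/8)$-hidden gadget.

*Proof.* We first prove the following by induction on $j$. Every subtree of height $4j+1$ has a cut, with leaves on both sides, across which it encodes disjointness on $jm$ elements. By this we mean that the labels before the cut depend only on Alice's set, the labels after it depend only on Bob's set, and the answer is $\mathbf t$ if the sets intersect and $\mathbf f$ otherwise.

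For $j=0$, cut between the two leaves.

For $j\ge1$, let $v$ be the root, $u$ a child of $v$, and $w$ a child of $u$. Apply the induction hypothesis to three grandchildren of $w$, and call their cuts $t_1\le t_2\le t_3$. Keep only the second encoding, with its cut $t_2$.

The first subtree has a leaf before this cut, and the third has a leaf after it. So one of these leaves is on the opposite side from $u$. Use this leaf for the data vector of a new block of $m$ elements, and use $u$ for the other player's filter. At $v$, rewrite $\mathbf D\to\mathbf t$.

If the old encoding answers $\mathbf t$, then so do $w$, $u$ and $v$. Otherwise the new data vector reaches the filter, and $v$ answers $\mathbf t$ exactly when the new blocks intersect. This completes the induction.

Now take $j=\lceil302S/(\kappa m)\rceil$, and suppose that the subtree has no gadget as claimed. Then for all distributions $\mu_0,\mu_1$ on encoded instances with answers $\mathbf f,\mathbf t$ respectively, some forward $2$-test satisfies $\mathbb E_{\mu_0}\varphi-\mathbb E_{\mu_1}\varphi>1/4$. We may take this test to be $\pm1$-valued, and there are finitely many such tests.

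By the minimax theorem, there is a random test with $\mathbb E\varphi(x_0)-\mathbb E\varphi(x_1)\ge1/4$ for all encoded instances $x_0,x_1$ with answers $\mathbf f,\mathbf t$. By Hoeffding's inequality, comparing the average of $150$ independent tests with a fixed threshold decides disjointness with error at most $1/3$. Each test requires $2S$ bits to cross the cut. The protocol thus uses at most $300S+1<\kappa jm$ bits, which contradicts Claim B.1. ∎

### B.4 Parity and inner product as CRQs

A CRQ node can only select one of two answers, so we compute parities by supplying each bit several times. The copies are separate gadgets, drawn independently given their bits.

**Lemma B.5 (parity).** Let $K$ be a power of two, and let a gadget be assigned to every subtree of height $h$. Then every subtree of height $h+O(\log(K\omega))$ carries a gadget $(X,z)$ such that, for every function $\psi$,
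$$\big|\mathbb E[(-1)^z\psi(X)]\big|\le4^K\max\big|\mathbb E[(-1)^{z_1+\dots+z_K}\psi'(X_1,\dots,X_K)]\big| .$$
The maximum is over $K$ independent assigned gadgets $(X_i,z_i)$ with disjoint spans, and over all $\psi'$ obtained from $\psi$ by fixing the remaining labels.

*Proof.* Use the top $2\log K$ levels for the formula $(y_1\wedge y_2)\vee(y_3\wedge y_4)$, iterated $\log K$ times. It has $K^2$ inputs. By Lemma B.3, we can place assigned gadgets with disjoint spans below these inputs.

We define the distribution recursively. Draw independent uniform bits $s$ and $t$. Then draw the four subgadgets independently, conditioned on their bits being $s,\,1-t,\,1-s,\,t$. The formula evaluates to $z=s\oplus t$, which is uniform.

For any gadget, let $\mu$ be its distribution, and let $\nu$ be the signed measure $(-1)^z\mu$. Its distribution given $z$ is $\mu+(-1)^z\nu$. Averaging over $s$ and $t$ gives
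$$\nu=(\nu_1\otimes\mu_3-\mu_1\otimes\nu_3)\otimes(\mu_2\otimes\nu_4-\nu_2\otimes\mu_4).$$
By induction, the final $\nu$ is a signed sum of $4^{K-1}$ product measures. In each of them, exactly $K$ of the placed gadgets contribute their signed measure, and the others contribute probability measures. Integrate $\psi$ against each term, and condition on the latter gadgets. ∎

From now on, fix a power of two $K$ with $PS+4\le K\le2(PS+4)$, and put $\epsilon=2^{-8K}$.

**Lemma B.6 (reducing the advantage).** If every subtree of height $h$ carries a forward $(p,1/8)$-hidden gadget, then every subtree of height $h+O(\log(K\omega))$ carries a forward $(p,\epsilon)$-hidden gadget.

*Proof.* Apply Lemma B.5 with $8K$ in place of $K$, and then Lemma 5.1. The advantage is at most $4^{8K}\cdot8^{-8K}=\epsilon$. ∎

**Lemma B.7 (combining two groups).** Suppose that every subtree of height $h$ carries two gadgets. The first is forward $(p,\epsilon)$-hidden, and the second is $(2q,\epsilon)$-hidden in one common direction. Then every subtree of height $h+O(\log(K\omega))$ carries a gadget with
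$$\big|\mathbb E[(-1)^z\varphi\gamma]\big|\le2^{1-K}$$
for all forward $p$-tests $\varphi$ and all $q$-tests $\gamma$ in that common direction.

*Proof.* We first build a gadget whose bit is $z_0\oplus\bigoplus_{i=1}^6a_ib_i$, for independent uniform bits $z_0,a_i,b_i$. Start from a leaf that holds $\mathbf s_{z_0}$. Along the path above it, perform these steps for $i=1,\dots,6$:

1. If $a_i=1$, rewrite $\mathbf s_0\to\mathbf s_2$. If $a_i=1$, rewrite $\mathbf s_1\to\mathbf s_3$.
2. If $b_i=1$, rewrite $\mathbf s_2\to\mathbf s_1$. If $b_i=1$, rewrite $\mathbf s_3\to\mathbf s_0$.
3. Rewrite $\mathbf s_2\to\mathbf s_0$, and then $\mathbf s_3\to\mathbf s_1$.

Each round exchanges $\mathbf s_0$ and $\mathbf s_1$ exactly when $a_ib_i=1$. Finish with the rewrites $\mathbf s_1\to\mathbf t$ and $\mathbf s_0\to\mathbf f$.

Each conditional rewrite is controlled by its own gadget, conditioned to have the required bit. We use the first kind of gadget for $a_i$ and the second kind for $b_i$. A further rewrite turns the gadget's answer $\mathbf t$ into the target symbol.

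We lay out the path from the top down. At a conditional rewrite, apply Lemma B.3 to the two children to obtain two subtrees with disjoint spans. The subtree with the earlier span hosts the preceding instructions. The other hosts the controlling gadget. The $24$ controlling gadgets then have disjoint spans and appear in program order. The construction adds $O(\log\omega)$ to the height.

Let $X_i$ be the pair of gadgets for $a_i$, and let $Y_i$ be the pair for $b_i$. These are independent sources, in the order $X_1,Y_1,\dots,X_6,Y_6$. Switching the bit of one gadget at a time shows that they satisfy the assumed hiding bounds, with $2\epsilon$ in place of $\epsilon$.

Now apply Lemma B.5 to these new gadgets, with $\psi=\varphi\gamma$. Each term in the maximum involves $K$ of them with disjoint spans. After we fix their bits $z_0$, it is an inner product of $6K$ pairs as in Lemma 5.2. The advantage is therefore at most
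$$4^K\sqrt{2^{-6K}+10\cdot2^{-8K}}\le2^{1-K}.$$
∎

### B.5 Completing the proof

By Lemmas B.4 and B.6, every subtree of height $h_0+O(\log(K\omega))$ carries a forward $(2,\epsilon)$-hidden gadget.

Suppose that all subtrees of some height carry forward $(p,\epsilon)$-hidden gadgets, where $2\le p<2P$. Let $q=\lfloor p/2\rfloor\le P$, and apply Lemma B.7 with these gadgets in both roles. A forward $(p+q)$-test is a sum of $2^{qS}$ products $\varphi\gamma$, one for each joint final state of its last $q$ readers. So its advantage on the new gadget is at most
$$2^{qS}\cdot2^{1-K}\le1/8 .$$
Lemma B.6 then gives forward $(p+q,\epsilon)$-hidden gadgets.

Since $p+q\ge4p/3$, we reach forward $(2P,\epsilon)$-hidden gadgets after $O(\log2P)$ rounds. The same argument applied to the reversed order gives backward $(2P,\epsilon)$-hidden gadgets.

Apply Lemma B.7 once more, with the forward gadgets in the first role and the backward gadgets in the second. We obtain a gadget such that
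$$\big|\mathbb E[(-1)^z\varphi\gamma]\big|\le2^{1-K} \tag{3}$$
for every forward $P$-test $\varphi$ and every backward $P$-test $\gamma$.

We have $S<dr$, so $\log(K\omega)=O(\log(2Pdr))$. The total height used is therefore
$$O\big(S/d+\log(2P)\log(2Pdr)\big)=O(cr).$$
For small enough $c$ this is at most $r$, so the gadget fits in $T$.

The RNN is correct with probability at least $2/3$ on every input in the support of this gadget. Fix its coins so that its output $o$, with $o=0$ meaning $\mathbf f$, satisfies $\mathbb E[(-1)^{z+o}]\ge1/3$.

There are at most $2^{PS}$ sequences of final states. Each sequence determines the $P$ readers and the output. It occurs exactly when each of these readers ends in its prescribed state. Its indicator is therefore a product $\varphi\gamma$ as in (3). Summing over all sequences gives
$$\mathbb E[(-1)^{z+o}]\le2^{PS}\cdot2^{1-K}\le1/8 ,$$
a contradiction. Hence $S\ge cdr$. ∎
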